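\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the optimality of length 3 for the collocation
of the Newton basis at equidistant nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L$ be the collocation matrix of the monic Newton basis at $n+1$
equidistant nodes, taken in increasing order, of an interval of fixed length
$\ell$. Carnicer, Khiar and Pe\~na found the exponential growth rate of its
$\infty$-norm condition number $\kappa_\infty(L)$. They proved that the rate
is least for $\ell=3$, where $\kappa_\infty(L)\sim\sqrt{3/2}\,3^n$. We give a
short proof of their theorem that needs neither the incomplete gamma function
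nor Stirling's formula. A product formula, valid for all lengths, shows that
the rate is the geometric mean of $\max(2/t,2,t)$ over $(0,\ell]$. The
constant $\sqrt{3/2}$ is obtained from the endpoint terms of the trapezoidal
rule.
\end{abstract}

\section{Introduction}
\label{sec:1}
The divided differences of a function solve a lower triangular linear system,
whose matrix $L$ collects the values of the monic Newton basis at the nodes.
The condition number $\kappa_\infty(L)$ therefore bounds the amplification of
relative errors in passing from data to divided differences. For $n+1$
equidistant nodes in increasing order, it depends only on $n$ and on the length
$\ell$ of the interval. Carnicer, Khiar and Pe\~na (Theorem 5.1 of \cite{CKP})
computed $\lim_{n\to\infty}\kappa_\infty(L)^{1/n}$ for each $\ell>0$, showed
that its minimum is $3$, attained at $\ell=3$, and proved that
$\kappa_\infty(L)/3^n\to\sqrt{3/2}$ for this length. The purpose of this note
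is to give a simpler proof of these three statements.

The proof in \cite{CKP}, the only earlier one that we know, starts from a
formula for $\kappa_\infty(L)$ with three cases, involving the index
$\lfloor 2n/\ell\rfloor$ of a largest row sum of $L^{-1}$. It uses a limit
lemma for the incomplete gamma function and Stirling's formula, and it treats
$\ell<1$, $\ell=1$, $1<\ell\le2$ and $\ell\ge2$ separately. A further limit
is needed to remove the effect of the rounding in $\lfloor 2n/3\rfloor$. We
keep from \cite{CKP} the elementary computation of the row sums, but we never
locate the largest row sum of $L^{-1}$. Instead, we write its value as a
product over all the nodes. Then $\frac1n\log\kappa_\infty(L)$ is, up to a
vanishing error, a Riemann sum of one function, the same for all lengths, and
the three expressions for the rate come from evaluating one integral.

The tools are classical. Lemma \ref{lem:max} is the usual product expression
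for the maximum term of a power series (cf.\ Part IV of \cite{PS}). Growth
rates of condition numbers have been obtained from integrals of logarithms for
Vandermonde matrices (cf.\ \cite{Gautschi}, \cite{SU}) and for the Newton
formula at the roots of unity (cf.\ \cite{DNP}). The trapezoidal rule, applied
to $\log t$, is also a familiar step towards Stirling's formula. Here it is
applied to $\log\max(2,t)$, which has no singularity at the origin, so that no
constant is left to be identified.

Section \ref{sec:2} fixes the notation and gives the entries of $L$ and
$L^{-1}$, together with the lemma on products. The product formula for
$\kappa_\infty(L)$ is derived in Section \ref{sec:3}. Section \ref{sec:4}
contains the proof of the theorem, which also bounds the speed of convergence
for $\ell=3$.

\section{Notation and auxiliary results}
\label{sec:2}
For a nonsingular matrix $A$, let
$\kappa_\infty(A):=\|A\|_\infty\|A^{-1}\|_\infty$, where $\|A\|_\infty$ is the
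largest sum of the absolute values of the entries of a row. Empty products are
equal to $1$.

Given an interval $[a,b]$ of length $\ell:=b-a>0$ and an integer $n\ge1$, put
$$
h:=\frac{\ell}{n},\qquad t_k:=kh,\qquad x_k:=a+t_k,\qquad k=0,\dots,n.
$$
The monic Newton basis and its collocation matrix are
\begin{equation}\label{defL}
\omega_j(x):=\prod_{k=0}^{j-1}(x-x_k),\qquad
L:=(\omega_j(x_i))_{0\le i,j\le n}.
\end{equation}
Since $x_i-x_k=t_{i-k}$ for $k\le i$, the matrix $L$ is lower triangular with
entries
\begin{equation}\label{entries}
\omega_j(x_i)=t_it_{i-1}\cdots t_{i-j+1}>0,\qquad j\le i.
\end{equation}

The inverse is given by the standard formula for divided differences. Indeed,
if $L{\bf d}={\bf f}$, then the polynomial $\sum_{j=0}^i d_j\omega_j$ takes the
values $f_0,\dots,f_i$ at $x_0,\dots,x_i$. Reading its coefficient of $x^i$
from the Lagrange formula, we get
\begin{equation}\label{inverse}
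d_i=\sum_{j=0}^i\frac{f_j}{\prod_{k\le i,\,k\ne j}(x_j-x_k)}
   =\sum_{j=0}^i\frac{(-1)^{i-j}}{h^i\,j!\,(i-j)!}\,f_j .
\end{equation}

The following observation will be used twice.

\begin{lemma}\label{lem:max}
If $c_1\ge\dots\ge c_n>0$, then
$$
\max_{0\le i\le n}c_1\cdots c_i=\prod_{k=1}^n\max(1,c_k).
$$
\end{lemma}
\begin{proof}
No product $c_1\cdots c_i$ exceeds the right-hand side. Equality holds when
$i$ is the number of factors greater than $1$, because these come first.
\end{proof}

\section{Product formula for the condition number}
\label{sec:3}
The next result puts the three cases of Theorem 4.4 of \cite{CKP} into a single
expression.

\begin{proposition}\label{prop:product}
Let $L$ be the matrix (\ref{defL}). For all $\ell>0$ and $n\ge1$,
\begin{equation}\label{product}
\kappa_\infty(L)=S_n\prod_{k=1}^n\max(2,t_k),\qquad
S_n:=\sum_{i=0}^n\frac{1}{t_1\cdots t_i}=\sum_{i=0}^n\frac{(n/\ell)^i}{i!}.
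\end{equation}
\end{proposition}
\begin{proof}
By (\ref{entries}), the entries of $L$ are nonnegative and do not decrease down
any column. So the last row has the largest sum, and
$$
\|L\|_\infty=\sum_{j=0}^n t_nt_{n-1}\cdots t_{n-j+1}=t_1\cdots t_n\,S_n .
$$
By (\ref{inverse}), the absolute values of the entries in row $i$ of $L^{-1}$
add up to $2^i/(h^i\,i!)=(2/t_1)\cdots(2/t_i)$. Lemma \ref{lem:max} gives
$$
\|L^{-1}\|_\infty=\prod_{k=1}^n\max(1,2/t_k).
$$
Multiply the two norms and use $t\max(1,2/t)=\max(2,t)$.
\end{proof}

For example, with $\ell=3$, formula (\ref{product}) gives
$\frac83\cdot2\cdot2\cdot3=32$ for $n=3$ and
$\frac{911}{243}\cdot2\cdot2\cdot\frac94\cdot3=101.22\ldots$ for $n=4$, in
agreement with Table 1 of \cite{CKP}.

\section{Asymptotic growth and the optimal length}
\label{sec:4}
We can now prove Theorem 5.1 of \cite{CKP}. In this section $\ell$ is fixed and
$n\to\infty$.

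\begin{theorem}\label{thm:main}
Let $L$ be the collocation matrix (\ref{defL}) of the monic Newton basis at
$n+1$ equidistant nodes, in increasing order, of an interval of length
$\ell>0$. Then
\begin{equation}\label{rate}
\rho(\ell):=\lim_{n\to\infty}\kappa_\infty(L)^{1/n}=
\begin{cases}
2e/\ell, & \ell\le1,\\
2e^{1/\ell}, & 1\le\ell\le2,\\
\ell e^{3/\ell-1}, & \ell\ge2.
\end{cases}
\end{equation}
The minimum of $\rho$ is $3$, and it is attained only at $\ell=3$. For this
length,
\begin{equation}\label{constant}
\frac{\kappa_\infty(L)}{3^n}=\sqrt{\frac32}+O(1/n).
\end{equation}
\end{theorem}
\begin{proof}
\emph{The rate.} By Lemma \ref{lem:max}, the largest of the $n+1$ positive
terms of $S_n$ is $\prod_{k=1}^n\max(1,1/t_k)$. Hence (\ref{product}) gives
\begin{equation}\label{sandwich}
\prod_{k=1}^n g(t_k)\le\kappa_\infty(L)\le(n+1)\prod_{k=1}^n g(t_k),
\end{equation}
where
$$
g(t):=\max(2,t)\max(1,1/t)=\max(2/t,\,2,\,t).
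$$
Taking logarithms and passing to the limit in the Riemann sums, we obtain
\begin{equation}\label{mean}
\lim_{n\to\infty}\frac1n\log\kappa_\infty(L)
=\lim_{n\to\infty}\frac h\ell\sum_{k=1}^n\log g(t_k)
=\frac1\ell\int_0^\ell\log g(t)\,dt.
\end{equation}
To justify the last step near $t=0$, write $\log g=u+v$. Here
$u(t):=\log\max(2,t)$ is continuous on $[0,\ell]$, while
$v(t):=\log\max(1,1/t)$ is nonnegative, nonincreasing and integrable, so that
$\int_h^\ell v\le h\sum_{k=1}^n v(t_k)\le\int_0^\ell v$.

On $(0,1]$, $[1,2]$ and $[2,\infty)$, the function $g$ equals $2/t$, $2$ and
$t$, respectively. For $\ell$ in these three ranges, $\int_0^\ell\log g$ is
therefore
$$
\ell\log(2e/\ell),\qquad 1+\ell\log2,\qquad 3+\ell\log\ell-\ell,
$$
which proves (\ref{rate}). The function $\rho$ is strictly decreasing on
$(0,2]$, and $(\log\rho)'=(\ell-3)/\ell^2$ for $\ell>2$. So its only minimum is
$\rho(3)=3$.

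\emph{The constant.} Let $\ell=3$. Since
$$
0<e^{n/3}-S_n=\sum_{i>n}3^{-i}\,\frac{n^i}{i!}<3^{-n}e^n<1,
$$
we have $\log S_n=n/3+O(e^{-n/3})$. The logarithm of the other factor in
(\ref{product}) is $\sum_{k=1}^n u(t_k)$. Apply the trapezoidal rule with step
$h$ to $u$ on $[0,3]$. The function $u$ is Lipschitz continuous, and it is
$C^2$ on $[0,2]$ and on $[2,3]$. The error is thus uniformly $O(h^3)$ on the
subintervals that do not have $2$ as an interior point, and $O(h^2)$ on the
remaining one, if there is one. The total error is $O(h^2)$, and dividing by
$h$ gives
\begin{equation}\label{trapezoid}
\sum_{k=1}^n u(t_k)=\frac1h\int_0^3u(t)\,dt+\frac{u(3)-u(0)}{2}+O(h).
\end{equation}
Now $h=3/n$, $\int_0^3u=3\log3-1$ and $u(3)-u(0)=\log\frac32$. Adding
$\log S_n$ to (\ref{trapezoid}), we find
$$
\log\kappa_\infty(L)=n\log3+\tfrac12\log\tfrac32+O(1/n),
$$
and (\ref{constant}) follows.
\end{proof}

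Formula (\ref{mean}) says that $\rho(\ell)$ is the geometric mean of $g$ over
$(0,\ell]$. This explains why the optimal length and the optimal rate are the
same number. Such a mean is stationary exactly when it equals the value
$g(\ell)$ at the endpoint, and $g(\ell)=\ell$ for $\ell\ge2$.

\begin{remark}\rm
The second half of the proof applies to every fixed $\ell>1$. In this case
$0<1-e^{-n/\ell}S_n<(e^{1-1/\ell}/\ell)^n$, and the bound decays geometrically
because $\log\ell>1-1/\ell$. Formula (\ref{trapezoid}) holds with $\ell$ in
place of $3$, and $\int_0^\ell u=\ell\log\rho(\ell)-1$ by (\ref{mean}), since
$\int_0^\ell v=1$. Hence
$$
\kappa_\infty(L)=\sqrt{\max(1,\ell/2)}\;\rho(\ell)^n\,\bigl(1+O(1/n)\bigr),
\qquad \ell>1,
$$
where the implied constant depends on $\ell$.
\end{remark}

\end{document}
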